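\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Well-Posedness and Convergence\\ for Optimization via Electric Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, elementary proofs of the two theorems on which Boyd, Parshakova, Ryu, and Suh base their circuit approach to algorithm design. The first says that an RLC circuit attached to the gradient of a smooth, strongly convex function has a unique Lipschitz trajectory. We reduce the circuit to an ordinary differential equation by one dimension count and one contraction, for every topology at once. The second says that an admissible circuit converges to a primal-dual solution. We prove this independently of the first, and obtain primal convergence without smoothness. The published well-posedness statement omits a compatibility condition on the initial data. We give a counterexample and the necessary and sufficient condition.
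\end{abstract}

\section{Introduction}

There are two established ways to show that a nonlinear circuit has a solution. Circuit theory eliminates variables until an ordinary differential equation (ODE) remains, which usually calls for restrictions on the topology or a case analysis of it. Monotone operator theory instead uses maximality theorems and the existence theory of differential inclusions. Boyd, Parshakova, Ryu, and Suh \cite{BPRS} combine the two to prove that their circuits are well-posed \cite[Theorem~2.1]{BPRS}. From this they deduce that the circuits solve convex optimization problems \cite[Theorem~2.2]{BPRS}.

In this work, we derive both results from conservation of power. The capacitor voltages and inductor currents are confined to a subspace $V$, so their time derivatives lie in $V$ too. Once this constraint is added, the linear part of the circuit becomes a square system, and conservation of power shows that it is nonsingular. We never need to know what $V$ is.

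\paragraph{Optimization problem formulation.}
As in \cite{BPRS}, the problem is to minimize $f(x)$ over $x\in\mR(E^\intercal)$. Here $f\colon\reals^m\to\reals\cup\{\infty\}$ is closed, convex, and proper, and the rows of $E\in\reals^{n\times m}$ are the indicator vectors of a partition of $\{1,\dots,m\}$. A \emph{primal-dual solution} is a pair $(x^\star,y^\star)$ with
\[
y^\star\in\partial f(x^\star),\qquad x^\star\in\mR(E^\intercal),\qquad y^\star\in\mathcal N(E).
\]

\subsection{Preliminaries and Notation}

We write $\mR(\cdot)$ and $\mathcal N(\cdot)$ for range and nullspace. For a positive semidefinite matrix $D$, let $\inner{a}{b}_D=a^\intercal Db$ and $\|a\|_D^2=\inner{a}{a}_D$. A function is $M$-smooth if it is finite and differentiable with an $M$-Lipschitz gradient. We use $\mu$-strong convexity, with $\mu>0$, only through
\[
\inner{x-x'}{y-y'}\ge\mu\|x-x'\|^2\qquad\text{for } y\in\partial f(x),\ y'\in\partial f(x').
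\]

Beyond linear algebra and the mean value theorem, we need two textbook results.
\begin{itemize}
\item \emph{Banach.} A $q$-Lipschitz map $\reals^m\to\reals^m$ with $q<1$ has exactly one fixed point.
\item \emph{Picard--Lindel\"of.} Let $V$ be a finite-dimensional normed space, $F\colon V\to V$ a Lipschitz map, and $s^0\in V$. There is exactly one continuous $s\colon[0,\infty)\to V$ with $s(0)=s^0$ and $\dot s(t)=F(s(t))$ for $t>0$.
\end{itemize}
Earlier work and the origins of our ingredients are discussed in \S\ref{s-prior}.

\subsection{Contributions}

Our first contribution is a proof of well-posedness that consists of two short lemmas and the Picard--Lindel\"of theorem. It covers the whole model of \cite{BPRS}, including ideal wires, loops of capacitors, and cutsets of inductors. It uses no network transformation, choice of coordinates, maximal monotonicity, or differential inclusion. It also determines exactly which initial data can be prescribed, which corrects the published statement.

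Our second contribution is a proof of convergence that does not pass through well-posedness. The inequality that makes the energy decrease, applied to two times on one trajectory, already supplies the regularity that is needed.

\section{Continuous-time dynamics of circuits}

\subsection{Interconnects}

\paragraph{Dynamic interconnect.}
We recall the model of \cite{BPRS}. A circuit has $\sigma$ components and $\tau\ge m+1$ nodes. The first $m$ nodes are terminals and the last is the ground. Let $A\in\reals^{(\tau-1)\times\sigma}$ be the oriented incidence matrix without the ground row. The subscripts $\mR,\mL,\mC$ select resistors, inductors, and capacitors, whose values form diagonal matrices $D_\mR\succeq0$, $D_\mL\succ0$, and $D_\mC\succ0$. Resistors of value zero are called \emph{wires}, and the wires contain no loop.

Let $v,i\in\reals^\sigma$ be the voltages and currents of the components, and let $x,y\in\reals^m$ be the potentials and outgoing currents at the terminals. Denote by $\mS$ the linear space of all $z=(v,i,x,y)$ that obey the laws of Kirchhoff and Ohm:
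\begin{equation}\label{e-laws}
Ai=\begin{bmatrix}-y\\0\end{bmatrix},\qquad
v=A^\intercal\begin{bmatrix}x\\e\end{bmatrix}\ \text{for some }e,\qquad
v_\mR=D_\mR i_\mR.
\end{equation}

\paragraph{State and rate.}
Let $d$ be the total number of capacitors and inductors, and let $D=\operatorname{diag}(D_\mC,D_\mL)$. The \emph{state} and the \emph{rate} of $z$ are the vectors in $\reals^d$ given by
\[
s(z)=(v_\mC,\,i_\mL),\qquad r(z)=(D_\mC^{-1}i_\mC,\,D_\mL^{-1}v_\mL).
\]
We usually write just $s$ and $r$, and likewise $s',r'$ for $z'$ and $s^0,r^0$ for $z^0$. The possible states form the subspace
\[
V=\{s(z)\mid z\in\mS\}\subseteq\reals^d.
\]

\paragraph{Admissibility.}
The interconnect is \emph{admissible} if
\[
\{(x,y)\mid z\in\mS,\ r=0\}=\mR(E^\intercal)\times\mathcal N(E).
\]

\subsection{Composing interconnects with $\partial f$}

Call $z$ \emph{feasible} if $z\in\mS$ and $y\in\partial f(x)$. A \emph{trajectory} is a curve $z(t)$ such that
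\begin{equation}\label{e-dyn}
z(t)\text{ is feasible}\quad\text{and}\quad\dot s(t)=r(t)\qquad\text{for all }t>0.
\end{equation}
These are the dynamics \cite[(5)]{BPRS}. The definition asks for no regularity other than the existence of $\dot s$.

\begin{theorem}\label{t-wp}
Let $f$ be $\mu$-strongly convex and $M$-smooth, and let $z^0$ be feasible.
\begin{itemize}
\item[(i)] There is exactly one continuous trajectory on $[0,\infty)$ with $s(0)=s^0$. It is Lipschitz on all of $[0,\infty)$, and it satisfies $x(0)=x^0$, $y(0)=y^0$, and $v_\mR(0)=v_\mR^0$.
\item[(ii)] This trajectory satisfies $z(0)=z^0$ if and only if $r^0\in V$.
\end{itemize}
\end{theorem}

The proof is in \S\ref{s-wp}. Under the same hypotheses, \cite[Theorem~2.1]{BPRS} asserts that there is a unique Lipschitz trajectory with $z(0)=z^0$ for \emph{every} feasible $z^0$. Theorem~\ref{t-wp} proves this assertion when $r^0\in V$ and shows that it is false otherwise, so no valid case is lost. The argument in \cite{BPRS} also builds the trajectory from $s^0$ alone, but does not check the remaining initial values.

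\paragraph{Example.}
The case $r^0\notin V$ does occur. Take $m=1$ and $f(x)=x^2/2$, and join the terminal to the ground by two unit capacitors in parallel. Then $A=[1\ \ 1]$, and the interconnect is admissible for $E=[1]$. The point
\[
v^0=(1,1),\qquad i^0=(-1,0),\qquad x^0=y^0=1
\]
is feasible. Every trajectory has $i_1=\dot x=i_2$ for $t>0$, so no continuous trajectory starts at this point. The trajectory of part (i) has $x(t)=\exp(-t/2)$ and $i(0)=(-\frac12,-\frac12)$.

\subsection{Energy dissipation}\label{s-diss}

Kirchhoff's laws give Tellegen's identity $\inner{v}{i}=\inner{(x,e)}{Ai}=-\inner{x}{y}$. Splitting $\inner vi$ by type of component, we obtain the power balance
\begin{equation}\label{e-power}
\inner{s}{r}_D+\|i_\mR\|_{D_\mR}^2+\inner{x}{y}=0\qquad\text{for all }z\in\mS.
\end{equation}
Let $f$ be $\mu$-strongly convex. For feasible $z$ and $z'$, applying \eqref{e-power} to $z-z'$ gives
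\begin{equation}\label{e-mono}
\mu\|x-x'\|^2+\|i_\mR-i_\mR'\|_{D_\mR}^2\le-\inner{s-s'}{r-r'}_D.
\end{equation}
On a trajectory, take the two points to be $z(t+h)$ and $z(t)$, with $h>0$. Then \eqref{e-mono} says that $\|s(t+h)-s(t)\|_D^2$ has a nonpositive derivative in $t$, so it is nonincreasing. Dividing by $h^2$ and letting $h\downarrow0$, we find that
\begin{equation}\label{e-speed}
t\mapsto\|r(t)\|_D\ \text{is nonincreasing on }(0,\infty).
\end{equation}
The facts \eqref{e-mono} and \eqref{e-speed} suffice for convergence.

\begin{theorem}\label{t-conv}
Let $f$ be $\mu$-strongly convex, let the interconnect be admissible, and let $(x^\star,y^\star)$ be a primal-dual solution. Then every trajectory satisfies $x(t)\to x^\star$ as $t\to\infty$. If $f$ is also smooth, then
\[
\lim_{t\to\infty}(x(t),y(t))=(x^\star,y^\star).
\]
\end{theorem}

The proof is in \S\ref{s-conv}. The smooth case is \cite[Theorem~2.2]{BPRS} exactly as published. For nonsmooth $f$, we do not claim that trajectories exist.

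\section{Conclusion}

In this work, we obtained the well-posedness and convergence of the circuits of \cite{BPRS} from the single identity \eqref{e-power}. At zero state, it makes the linear circuit equations uniquely solvable. Between two times, it gives regularity. Between a trajectory and an equilibrium, it gives convergence. Since the proofs use only strong monotonicity and Lipschitz continuity of $\nabla f$, they also apply to operators with these properties that are not gradients.

\begin{thebibliography}{99}
\small

\bibitem{AC}
J.-P. Aubin and A. Cellina.
\emph{Differential Inclusions: Set-Valued Maps and Viability Theory}. Springer, 1984.

\bibitem{BWY1}
H. H. Bauschke, X. Wang, and L. Yao.
Monotone linear relations: Maximality and Fitzpatrick functions. arXiv:0805.4256, 2008.

\bibitem{BWY2}
H. H. Bauschke, X. Wang, and L. Yao.
On Borwein--Wiersma decompositions of monotone linear relations. arXiv:0912.2772, 2009.

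\bibitem{BPRS}
S. P. Boyd, T. Parshakova, E. K. Ryu, and J. J. Suh.
Optimization algorithm design via electric circuits.
\emph{Neural Information Processing Systems}, 2024. arXiv:2411.02573.

\bibitem{Brezis}
H. Br\'ezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{CS}
M. K. Camlibel and J. M. Schumacher.
Linear passive systems and maximal monotone mappings.
\emph{Mathematical Programming}, 157(2):397--420, 2016.

\bibitem{CvdS}
M. K. Camlibel and A. J. van der Schaft.
Port-Hamiltonian systems and monotonicity. arXiv:2206.09139, 2022.

\bibitem{DK}
C. A. Desoer and J. Katzenelson.
Nonlinear RLC networks.
\emph{Bell System Technical Journal}, 44(1):161--198, 1965.

\bibitem{ET}
D. Est\'evez Schwarz and C. Tischendorf.
Structural analysis of electric circuits and consequences for MNA.
\emph{International Journal of Circuit Theory and Applications}, 28(2):131--162, 2000.

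\bibitem{HP}
A. Hastir and L. Paunonen.
Well-posedness and stability of infinite-dimensional systems under monotone feedback. arXiv:2503.16092, 2025.

\bibitem{JMT}
L. Jansen, M. Matthes, and C. Tischendorf.
Global unique solvability for nonlinear index-1 DAEs with monotonicity properties.
Preprint, Humboldt-Universit\"at zu Berlin, 2013.

\bibitem{Khalil}
H. K. Khalil.
\emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{Minty}
G. J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem{RG}
T. Reis and F. Glazov.
Systems theoretic properties of linear RLC circuits.
Preprint, Universit\"at Hamburg, 2020.

\bibitem{Tellegen}
B. D. H. Tellegen.
A general network theorem, with applications.
\emph{Philips Research Reports}, 7:259--269, 1952.

\bibitem{Z}
E. H. Zarantonello.
Solving functional equations by contractive averaging.
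Report 160, Mathematics Research Center, University of Wisconsin, 1960.

\end{thebibliography}

\appendix

\section{Prior works}\label{s-prior}

\paragraph{The original proof.}
The model, the two theorems, and the energy function of \S\ref{s-conv} come from \cite{BPRS}, which is the closest earlier work. Its well-posedness proof contracts the wires, rescales the components, and constructs a skew-symmetric representation of Kirchhoff's laws with prescribed zero blocks. It then establishes maximal monotonicity through partial inverses, applies the existence theorem \cite[Theorem~3.2.1]{AC}, and solves for the remaining variables to prove that they are Lipschitz. Convergence is deduced from this regularity by Barbalat's lemma \cite[Lemma~8.2]{Khalil}. We use none of the lemmas of \cite{BPRS}, and we know of no other proof of its two theorems.

\paragraph{Passive systems with monotone feedback.}
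Camlibel and Schumacher \cite{CS} prove well-posedness for passive linear systems connected to maximal monotone relations. Compositions of such relations are treated in \cite{CvdS}, and infinite-dimensional systems in \cite{HP}. This theory allows more general nonlinearities than ours, but it obtains solutions from the existence theorem for maximal monotone inclusions. That theorem makes the state Lipschitz, and the other voltages and currents need a further argument. Lemma~\ref{l-nonlinear} gives existence and this regularity together. The time-shift argument for \eqref{e-speed} is standard in the same theory \cite{Brezis}.

\paragraph{Circuits as differential-algebraic equations.}
Reducing a nonlinear network to a Lipschitz ODE under topological hypotheses goes back at least to Desoer and Katzenelson \cite{DK}. Global solvability of monotone equations of index one is studied in \cite{JMT}. It is well known that loops and cutsets can create hidden constraints on the initial data \cite{ET,RG}, and $r^0\in V$ is a constraint of this kind.

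\paragraph{Ingredients.}
The power balance is due to Tellegen \cite{Tellegen}. The variable $x-\gamma y$ used below is Minty's parametrization \cite{Minty}, known in circuit theory as a wave variable. The contraction $I-\gamma\nabla f$ is Zarantonello's device \cite{Z}. Lemma~\ref{l-linear} is a concrete relative of two facts about monotone linear relations: maximality can be read off the dimension of the graph \cite[Proposition~2.9]{BWY2}, and it makes the image of zero the orthogonal complement of the domain \cite[Corollary~6.7]{BWY1}. The end of \S\ref{s-conv} is a form of Barbalat's argument. What we add is the combination of these ideas into a direct proof, and the use of the estimate \eqref{e-holder} in place of well-posedness.

\section{Proof of Theorem~\ref{t-wp}}\label{s-wp}

Let
\[
\mS_0=\{z\in\mS\mid r(z)\in V\},\qquad\gamma=\mu/M^2.
\]
We first parametrize $\mS_0$, and then its feasible points.

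\begin{lemma}\label{l-linear}
The linear map $z\mapsto(s,\,x-\gamma y)$ is a bijection from $\mS_0$ onto $V\times\reals^m$. Moreover, $\|x\|\le\|x-\gamma y\|$ for every $z\in\mS$ with $s=0$.
\end{lemma}

\begin{proof}
If $z\in\mS$ and $s=0$, then \eqref{e-power} gives
\begin{equation}\label{e-wave}
\|x-\gamma y\|^2=\|x\|^2+\gamma^2\|y\|^2+2\gamma\|i_\mR\|_{D_\mR}^2,
\end{equation}
which proves the inequality.

\emph{(i) Injectivity.}
Suppose $z\in\mS_0$ has $s=0$ and $x-\gamma y=0$. By \eqref{e-wave}, we have $x=y=0$ and $v_\mR=D_\mR i_\mR=0$. For any $z'\in\mS$, subtracting \eqref{e-power} at $z'$ from \eqref{e-power} at $z'+z$ therefore leaves
\[
\inner{s'}{r}_D=0.
\]
Since $r\in V$, we may choose $z'$ with $s'=r$. Hence $r=0$. Now $v=0$, and $i$ is supported on the wires and satisfies $Ai=0$. The wires form a forest, so if $i\neq0$, its support has a leaf other than the ground. The equation $Ai=0$ fails at that node. Thus $z=0$.

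\emph{(ii) Dimension.}
Let $B=\big[\,A\ \big|\ \begin{smallmatrix}I_m\\0\end{smallmatrix}\,\big]$. Kirchhoff's laws in \eqref{e-laws} say that $(i,y)\in\mathcal N(B)$ and $(v,x)\in\mR(B^\intercal)$, so they define a space of dimension $\sigma+m$. Ohm's law adds $\sigma-d$ linear equations, and $r\in V$ adds $d-\dim V$ more. Therefore $\dim\mS_0\ge\dim V+m$, and the injective map is onto.
\end{proof}

\begin{lemma}\label{l-nonlinear}
For each $s\in V$, there is exactly one feasible point $\Phi(s)\in\mS_0$ with state $s$. The map $\Phi\colon V\to\mS_0$ is Lipschitz.
\end{lemma}

\begin{proof}
By Lemma~\ref{l-linear}, the points of $\mS_0$ are parametrized linearly by $(s,a)\in V\times\reals^m$, where $a=x-\gamma y$. In particular, $x=Ps+Qa$ for linear maps $P$ and $Q$, and the inequality of that lemma gives $\|Q\|\le1$. Let $T(x)=x-\gamma\nabla f(x)$. The condition $y=\nabla f(x)$ is the same as $a=T(x)$, that is,
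\begin{equation}\label{e-fixed}
a=T(Ps+Qa).
\end{equation}
Expanding the square, we get
\[
\|T(x)-T(x')\|^2\le(1-2\gamma\mu+\gamma^2M^2)\|x-x'\|^2=q^2\|x-x'\|^2,
\qquad q=\sqrt{1-\mu^2/M^2}<1.
\]
By Banach's theorem, \eqref{e-fixed} has exactly one solution $a(s)$. Moreover,
\[
\|a(s)-a(s')\|\le q\|P(s-s')\|+q\|a(s)-a(s')\|,
\]
so $a(\cdot)$ is Lipschitz. The same then holds for $\Phi(s)$, which is linear in $(s,a(s))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-wp}]
Along a trajectory, $s(t)$ stays in the subspace $V$, so $r(t)=\dot s(t)\in V$. Hence $z(t)=\Phi(s(t))$ for $t>0$, and also for $t=0$ if $z$ is continuous. The continuous trajectories are therefore exactly the curves $\Phi(s(t))$, where $s\colon[0,\infty)\to V$ is continuous and solves
\[
\dot s=r(\Phi(s)),\qquad t>0.
\]
The right side is a Lipschitz map from $V$ to $V$. By Picard--Lindel\"of, there is exactly one such curve with $s(0)=s^0$. By \eqref{e-speed} and continuity, $\|\dot s(t)\|_D\le\|r(0)\|_D$ for all $t>0$. So $s$, and with it $z=\Phi(s)$, is Lipschitz on $[0,\infty)$.

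The points $z(0)=\Phi(s^0)$ and $z^0$ are feasible and have the same state. By \eqref{e-mono}, they have the same $x$ and the same $v_\mR=D_\mR i_\mR$, and hence the same $y=\nabla f(x)$. This proves (i). Finally, Lemma~\ref{l-nonlinear} shows that $z^0=\Phi(s^0)$ if and only if $z^0\in\mS_0$, which is (ii).
\end{proof}

\paragraph{Remark.}
The condition $r^0\in V$ is automatic for many circuits. Suppose that the capacitors and wires together contain no loop, and that every node can be reached from a terminal or from the ground without crossing an inductor. Let $z\in\mS$ have $s=0$ and $x-\gamma y=0$. By \eqref{e-wave}, $x$, $y$, and $v_\mR$ vanish. The second assumption then makes all potentials zero, so $v=0$, and the first gives $i=0$. Thus the map of Lemma~\ref{l-linear} is injective on all of $\mS$. Since $\dim\mS\ge d+m$, we get $V=\reals^d$, and \cite[Theorem~2.1]{BPRS} holds as published.

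\section{Energy dissipation analysis}\label{s-conv}

This section is independent of \S\ref{s-wp}.

\begin{proof}[Proof of Theorem~\ref{t-conv}]
Let $K=\|r(1)\|_D$ and $t,t'\ge1$. By \eqref{e-speed}, we have $\|s(t)-s(t')\|_D\le K|t-t'|$ and $\|r(t)-r(t')\|_D\le2K$. So \eqref{e-mono} and the Cauchy--Schwarz inequality give
\begin{equation}\label{e-holder}
\mu\|x(t)-x(t')\|^2\le2K^2|t-t'|.
\end{equation}

By admissibility, $(x^\star,y^\star)$ extends to a feasible point $z^\star$ with $r^\star=0$. By \eqref{e-mono}, the energy $\mE(t)=\frac12\|s(t)-s^\star\|_D^2$ satisfies
\[
\dot\mE(t)=\inner{s(t)-s^\star}{r(t)}_D\le-\mu\|x(t)-x^\star\|^2.
\]
In particular, $\mE$ is nonincreasing and has a finite limit. Fix $h>0$. For each $t\ge1$, the mean value theorem provides $t'\in(t,t+h)$ with $\mu\|x(t')-x^\star\|^2\le(\mE(t)-\mE(t+h))/h$. Together with \eqref{e-holder}, this yields
\[
\sqrt\mu\,\|x(t)-x^\star\|\le K\sqrt{2h}+\sqrt{\frac{\mE(t)-\mE(t+h)}{h}}.
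\]
Letting $t\to\infty$ and then $h\downarrow0$ proves that $x(t)\to x^\star$. If $f$ is smooth, then also $y(t)=\nabla f(x(t))\to\nabla f(x^\star)=y^\star$.
\end{proof}

\end{document}
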